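\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title[The Price of Immunity]{The Price of Immunity to Strategic Admissions Under Capped Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many admission systems cap the number of schools that a student may list. Bonkoungou and Nesterov showed that recent reforms made such systems more immune to strategic admissions. We ask how far this can go if the cap stays and the designer may disregard priorities. A mechanism that is always non-wasteful is strategy-proof for no more students than capped serial dictatorship. The answer changes if seats may sometimes stay empty. For fixed schools and a growing number of applicants with i.i.d.\ lists, a linear program gives the exact limiting number of seats that can be filled when admission to a chosen set of schools is strategy-proof to every student. Under logit preferences this yields the shortest cap at which full immunity costs no seats in the limit. If first choices are distributed in proportion to capacities, a cap of one suffices: a deterministic strategy-proof mechanism fills every seat with a first choice with probability tending to one. In every market with $n$ students and i.i.d.\ lists, an explicit construction comes within a factor $O(\log^2 n/\log\log n)$ of the program. Some loss is unavoidable. With $m$ one-seat schools, $m+1$ students and uniform preferences, every fully immune mechanism with a cap of $o(m)$ fills only $o(m)$ seats in expectation.
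\end{abstract}

\maketitle

\section{Introduction}

When school districts reform their admissions, they usually keep a cap on the length of the submitted lists. The selective high schools of Chicago adopted a serial dictatorship with four choices in 2009 and allowed six in 2010. Most of the English authorities that moved to the Gale--Shapley mechanism kept a cap of three \citep{ps}. A student who likes more schools than he may list must then guess which ones are within reach \citep{hk}.

\citet{bn} measure what these reforms achieved, one school at a time. They call the admission to a school \emph{strategy-proof to a student} if no profitable misreport ever places him there, and they prove that the reforms enlarged the set of such student--school pairs. They also show that serial dictatorship with a cap of $k$ is strategy-proof for as many students as there are seats in the $k$ smallest schools.

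How much further could a reform go without raising the cap? Could admission to the most sought-after schools, or to all schools, be made strategy-proof to everybody?

If the mechanism must be non-wasteful at every profile, a short argument shows that their count cannot be improved (Proposition~\ref{p:nw}). That argument uses a profile at which many students submit the same list and nobody else applies. It says nothing about the seats that are lost at ordinary profiles. We therefore keep the incentive requirement exact, at all profiles, and ask how many seats can be filled. We impose no requirement concerning priorities, and capacities are never exceeded.

We obtain three results. The first concerns a fixed set of schools and many applicants with independent, identically distributed lists. For any set of schools to be protected, the number of seats that can be filled converges to the value of a linear program (Theorem~\ref{t:lp}). The cost of protection can vanish. Suppose that each student names only his first choice, and that first choices are distributed in proportion to capacities. Then a deterministic strategy-proof mechanism fills \emph{every} seat with probability tending to one, and its outcome is then Pareto efficient. This holds even for schools with one seat each, where capped serial dictatorship is strategy-proof for a single student.

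The second result is an explicit construction for markets of any size. With $n$ students, one-seat schools and a cap of one, it is optimal within a factor $2\lceil\log_2 n\rceil$ for every distribution of i.i.d.\ lists (Theorem~\ref{t:explicit}). It extends to all capacities, caps and protected sets with a loss of $O(\log^2n/\log\log n)$ (Corollary~\ref{c:any}).

The third result is a lower bound on waste. With $m$ one-seat schools, $m+1$ students and uniform preferences, full immunity forces the share of filled seats to zero if and only if the cap is $o(m)$. In this market, raising the cap from $1$ to $m^{0.99}$ multiplies the optimum by at most $O(\log m)$ (Theorem~\ref{t:balanced}).

In both constructions, the schools on offer to a student are determined by the lists of the others. His own list determines which of these schools he takes, and what the others are offered. The difficulty is to coordinate the offers so that no school is overfilled at any profile.

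\subsection*{Illustrative Example}
Take ten schools with 400 seats each, five of them elite, as in the Chicago example of \citet{bn}. Let preferences follow a logit model in which an elite school has five times the weight of an ordinary one. Table~\ref{tab} reports what is possible under each cap. Its entries are derived in Sections~\ref{s:results} and~\ref{s:sd}.

\begin{table}[h]
\begin{tabular}{lccccc}
\toprule
Cap $k$ & 1 & 2 & 3 & 4 & 5\\
\midrule
Students protected, no waste ever allowed & 400 & 800 & 1200 & 1600 & 2000\\
Seats filled, elite schools protected for all & 4000 & 4000 & 4000 & 4000 & 4000\\
Seats filled, every school protected for all & 2400 & 2500 & $2666\frac23$ & 3000 & 4000\\
\bottomrule
\end{tabular}
\medskip
\caption{Best possible values. The last two rows are limits of expectations as the number of applicants grows.}\label{tab}
\end{table}

With four choices, a non-wasteful mechanism protects an elite school for at most 1600 students. Yet the elite schools can be protected for all students with a vanishing probability of leaving any seat empty. Protecting all ten schools costs a quarter of the seats, and a fifth choice removes this cost. \hfill$\diamond$

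\medskip
The closest earlier work compares the capped mechanisms that are used in practice, by vulnerable profiles \citep{ps}, dominant strategies \citep{dv}, strategic admissions \citep{bn} or the number of manipulating students \citep{bn23}. We optimize over all capped mechanisms. We know of no earlier determination of the number of seats that they can fill under these incentive constraints.

Section~\ref{s:model} sets up the model and Section~\ref{s:results} states the two constructions. Section~\ref{s:sd} relates them to serial dictatorship, and Section~\ref{s:balanced} treats balanced markets. Section~\ref{s:concl} discusses related methods and what remains open. The longer proofs are collected in the appendix.

\section{Model}\label{s:model}

The students are $I=\{0,\dots,n-1\}$, with $n\ge2$. The set $S$ consists of $m\geq2$ schools. School $s$ has $q_s\ge1$ seats, and $Q=\sum_sq_s$. Student $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means staying unmatched. Every strict preference is possible. A \textbf{matching} gives each student a school or $\emptyset$ and respects the capacities. Priorities are fixed and omitted from the notation. A mechanism may use them but does not have to.

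The \textbf{cap} is an integer $k$ with $1\le k<m$. Let $\LL$ be the set of ordered lists of at most $k$ distinct schools, including the empty list. The truthful list $P_i^k$ consists of the $k$ best acceptable schools under $P_i$, or of all acceptable schools if there are fewer. We write $\pi_L$ for the empirical distribution of the lists in a profile $L\in\LL^I$.

\subsection{Mechanisms}
A \textbf{mechanism} $\varphi$ maps each $L\in\LL^I$ to a matching in which every student receives a school on his list or $\emptyset$. These are the $k$-constrained versions, in the sense of \citet{bn}, of individually rational mechanisms. For example, under \textbf{capped serial dictatorship} $SD^k$ the students move in a fixed order, and each takes the first school on his list that has a seat left.

Mechanisms are deterministic. A \textbf{lottery} is a probability distribution over mechanisms. Our incentive requirements apply to every mechanism in its support, so the draw may be announced before the lists are submitted.

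\section{Results}\label{s:results}

The first part of the following definition is that of \citet{bn}.

\begin{definition}
The admission to school $s$ is \textbf{strategy-proof to student $i$} via $\varphi$ if there are no $P_i$, $L_{-i}$ and $\ell\in\LL$ with
\[
s=\varphi_i(\ell,L_{-i})\mathrel{P_i}\varphi_i(P_i^k,L_{-i}).
\]
The mechanism \textbf{protects} $E\subseteq S$ if this holds for all $s\in E$ and all $i\in I$. It is \textbf{fully immune} if it protects $S$.
\end{definition}

A profitable misreport must lead to some school, so full immunity is the same as strategy-proofness. For a distribution $\pi$ on $\LL$, let $W_E(\pi,n)$ be the largest expected number of seats filled by a mechanism that protects $E$, when the $n$ lists are drawn independently from $\pi$. The distribution is used only to count seats. Protection is required at all profiles.

A \textbf{rule} is a function $g:\LL\to S\cup\{\emptyset\}$ that picks from each list one of its schools or $\emptyset$. Given $L_{-i}$, student $i$ \textbf{faces} the rule $\varphi_i(\cdot,L_{-i})$. A rule is \textbf{$E$-safe} if there are no $P_i$ and $\ell$ with $g(\ell)\in E$ and $g(\ell)\mathrel{P_i}g(P_i^k)$. Thus a mechanism protects $E$ exactly when every student always faces an $E$-safe rule. The \textbf{null rule} always picks $\emptyset$, and is $E$-safe for every $E$. For $C\subseteq S$, the rule $g_C$ picks the first listed school outside $C$, or $\emptyset$ if there is none. The next lemma adapts the usual menu description of strategy-proofness \citep{hammond} to capped lists.

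\begin{lemma}\label{l:menu}
The $S$-safe rules are the null rule and the rules $g_C$ with $|C|\le k-1$.
\end{lemma}

\begin{proof}
Let $g$ be $S$-safe and not null. Let $M$ be the set of schools in its range and let $C=S\setminus M$. For every $P_i$, the outcome $g(P_i^k)$ is the best element of $M\cup\{\emptyset\}$. Every list is truthful for some preference, so $g=g_C$. If $|C|\ge k$, a student who ranks $k$ schools of $C$ first and then an acceptable school of $M$ receives $\emptyset$, a contradiction. Conversely, if $|C|\le k-1$, the best acceptable school outside $C$, when it exists, appears on the truthful list.
\end{proof}

\subsection{Many applicants}
Let $d_s(g,\pi)$ be the probability that $g(\ell)=s$ when $\ell$ is drawn from $\pi$. Consider the following program, with one variable $y_g\geq0$ for each $E$-safe rule:
\begin{equation}\label{e:lp}
\begin{aligned}
V_E(\pi,K)=\max\ &\sum_{s}\sum_g y_g\,d_s(g,\pi)\\
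\text{subject to }&\sum_g y_g\,d_s(g,\pi)\le q_s\quad(s\in S),\qquad \sum_gy_g\le K.
\end{aligned}
\end{equation}
Let $V_E(\pi)$ be the value without the last constraint. This value is at most $Q$ and is attained, so $V_E(\pi)=V_E(\pi,K)$ for all large $K$.

The variable $y_g$ stands for the expected number of students who face $g$. The program asks only that capacities hold on average, whereas a mechanism must respect them at every profile. With many applicants the difference disappears, even if every school has a single seat.

\begin{theorem}\label{t:lp}
Fix $S$, $q$, $k$ and $E$.
\begin{itemize}
\item[(i)] For all $\pi$ and $n$, we have $W_E(\pi,n)\le V_E(\pi,n)\le V_E(\pi)$.
\item[(ii)] For all $K\ge1$ and $\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and multiply all capacities by a positive integer $\lambda\le n/K$. Then some lottery over mechanisms that protect $E$ fills, at every profile $L$, at least $\lambda\,(V_E(\pi_L,K)-\varepsilon)$ seats in expectation. Here $V_E$ refers to the original capacities.
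\item[(iii)] For every $\pi$, we have $W_E(\pi,n)\to V_E(\pi)$ as $n\to\infty$. In particular, mechanisms that protect $E$ can fill all seats with probability tending to one if and only if $V_E(\pi)=Q$.
\end{itemize}
\end{theorem}

The proof is in the appendix. The lottery in (ii) needs no knowledge of $\pi$. The case $\lambda=1$ describes fixed schools with many applicants, and the case $n=\lambda K$ describes schools that grow with the market.

For full immunity the program has a closed form in the \textbf{logit model}. In that model all schools are acceptable, school $s$ has a weight $w_s>0$, and a student's ranking is formed by drawing schools without replacement in proportion to their weights. Put $\rho_s=q_s/w_s$.

\begin{corollary}\label{c:logit}
Let $\pi$ be the distribution of truthful lists in the logit model. Let $T^*$ be the largest $T>0$ with $\sum_s\max\{0,1-\rho_s/T\}\le k-1$. Then
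\[
\lim_{n\to\infty}W_S(\pi,n)=\sum_s\min\{q_s,w_sT^*\}.
\]
Fully immune mechanisms can fill all seats with probability tending to one if and only if
\[
k\ \ge\ 1+\sum_s\Big(1-\frac{\rho_s}{\max_t\rho_t}\Big).
\]
\end{corollary}

The proof is in the appendix. If weights are proportional to capacities, the condition holds for $k=1$. A matching that fills all seats with first choices is Pareto efficient, which gives the claim made in the introduction.

In the illustrative example $\rho_s$ is $80$ or $400$. Hence $T^*=400/(6-k)$ for $k\le5$, and the limit is $2000+2000/(6-k)$. If only the elite schools are protected, put weight $2400$ on $g_\emptyset$. This fills the elite schools and $80$ seats of each ordinary school. For an ordinary school $s$, the rule that picks $s$ whenever it is listed, and $\emptyset$ otherwise, is safe. These rules fill the remaining seats.

\subsection{Markets of any size}
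Theorem~\ref{t:lp} is an existence result, and $n_0$ depends on the number of schools. The next construction has neither drawback.

We begin with $k=1$ and one-seat schools. By Lemma~\ref{l:menu}, under a fully immune mechanism each student either faces the null rule or receives whichever school he names. In the second case we call the pair $(i,L_{-i})$ \textbf{eligible}. Let $\gamma_i$ be the largest number of students other than $i$ who name the same school. Put $b=\lceil\log_2n\rceil$.

\begin{theorem}\label{t:explicit}
Let $k=1$ and let every school have one seat.
\begin{itemize}
\item[(i)] There is a lottery over fully immune mechanisms, each computable in polynomial time, under which every pair $(i,L_{-i})$ is eligible with probability $1$ if $\gamma_i=0$, and otherwise with probability
\[
\frac1{2+2b(\gamma_i-1)}.
\]
\item[(ii)] Fix a multiset of $n-1$ lists in which the most frequent school is named $\gamma$ times. Under any fully immune mechanism, at most a fraction $1/(\gamma+1)$ of the pairs $(i,L_{-i})$ with this multiset are eligible.
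\item[(iii)] For every $\pi$, the lottery in (i) fills at least $W_S(\pi,n)/(2b)$ seats in expectation.
\end{itemize}
\end{theorem}

The mechanism colors each pair $(i,L_{-i})$ so that two students who name the same school always have different colors. It then admits one color. The color combines the parity of a permutation with a checksum from a code that corrects one deletion. Treating each seat as a separate school extends the construction to all markets. Let $c_n$ be the least integer with $c_n!\ge2n$, so that $c_n=O(\log n/\log\log n)$.

\begin{corollary}\label{c:any}
For all $n$, $S$, $q$, $k$, $E$ and $\pi$,
\[
\frac{V_E(\pi,n)}{4\,b\,c_n}\ \le\ W_E(\pi,n)\ \le\ V_E(\pi,n).
\]
\end{corollary}

Both proofs are in the appendix.

\section{Comparison with Serial Dictatorship}\label{s:sd}

Let $\hat q$ be the sum of the $k$ smallest capacities. \citet[Proposition~3]{bn} prove that $SD^k$ is strategy-proof for the first $\hat q$ students. Our fully immune mechanisms are strategy-proof for all $n$. They give up two properties of serial dictatorship, and we now explain why.

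\subsection{Limitation of non-wasteful mechanisms}
Call a mechanism \textbf{non-wasteful} if, at every profile, no student prefers a school with an empty seat to his assignment according to his submitted list. Capped Gale--Shapley, Boston and serial dictatorship all have this property. Let $\hat q_s$ be the sum of the $k$ smallest capacities among the schools other than $s$.

\begin{proposition}\label{p:nw}
Under a non-wasteful mechanism, the admission to $s$ is strategy-proof to at most $\hat q_s$ students. In particular, the mechanism is strategy-proof for at most $\hat q$ students.
\end{proposition}

\begin{proof}
Suppose that there are $\hat q_s+1$ such students. Let each of them rank the $k$ smallest schools other than $s$ first and $s$ next, all acceptable. Let everybody else submit the empty list. Under truthful reporting one of these students is unmatched. If he lists only $s$, he is its only applicant and must receive it. This is a profitable misreport that leads to $s$. For the last claim, take $s$ to be a largest school.
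\end{proof}

\subsection{Limitation of non-bossy mechanisms}
One can make $SD^k$ fully immune by stopping it as soon as $k$ schools are full. With one-seat schools this fills at most $k$ seats. For $k=1$, doing any better requires giving up a second property. A mechanism is \textbf{non-bossy} if a student who changes his list without changing his own assignment changes nobody else's.

\begin{proposition}\label{p:bossy}
Let $k=1$ and let every school have one seat. A fully immune, non-bossy mechanism never matches two students.
\end{proposition}

\begin{proof}
Suppose that $i$ and $j$ are matched when they name $(s,t)$, and hold the other lists fixed. At $(t,t)$ student $i$ is still eligible, so $j$ is not. Hence $j$ is unmatched at both $(t,t)$ and $(t,s)$. By non-bossiness, $i$ receives $t$ at $(t,s)$. So $i$ is eligible when $j$ names $s$. By assumption, $j$ is eligible when $i$ names $s$. Then both receive $s$ at $(s,s)$, which is impossible.
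\end{proof}

\section{Strategic admissions in balanced markets}\label{s:balanced}

Suppose now that there are $m$ one-seat schools and $n=m+1$ students. Let $\pi$ be uniform over the lists of length $k$, as it is when students rank all schools uniformly at random. Weight $m$ on $g_\emptyset$ shows that $V_S(\pi,n)=m$, so the program predicts no waste. This prediction fails for every cap that is small relative to $m$.

\begin{theorem}\label{t:balanced}
In this market, for every positive integer $c$ with $12\,k\,c^{c+1}\le m$,
\[
W_S(\pi,n)\le\frac{5n}{c}.
\]
Consequently, as $m\to\infty$:
\begin{itemize}
\item[(i)] $W_S(\pi,n)/m\to0$ if and only if $k/m\to0$;
\item[(ii)] for each fixed $\varepsilon\in(0,1)$ and all $k\le m^{1-\varepsilon}$,
\[
\Omega\Big(\frac{m\log\log m}{\log^2m}\Big)\ \le\ W_S(\pi,n)\ \le\ O_\varepsilon\Big(\frac{m\log\log m}{\log m}\Big).
\]
\end{itemize}
\end{theorem}

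The proof is in the appendix. By chance, far more than $k$ schools are the first choice of many students, and each of these schools can be offered to only a small share of the population. But a student who is offered anything must be offered all but $k-1$ of them. Part (ii) also shows that the factor in Corollary~\ref{c:any} cannot be reduced below order $\log n/\log\log n$.

\section{Conclusion}\label{s:concl}

The guarantee of \citet{bn} for serial dictatorship is the best possible among non-wasteful capped mechanisms. Outside that class, any set of schools can be protected for all students. For fixed schools and many applicants with i.i.d.\ lists, program~\eqref{e:lp} gives the exact cost in seats, and this cost can be zero. In a balanced uniform market of one-seat schools with short lists, full immunity costs almost all seats.

Waste as a price of strategy-proofness has been studied for random assignment under equal-treatment requirements by \citet{martini} and \citet{be}. Lists are not capped there. \citet{papai} studies how many schools a student must list to attain a given one. Linear programs over menus are used in continuum markets by \citet{as}, and the change of variables in Corollary~\ref{c:logit} is familiar from revenue management under logit demand \citep{grs}. The new content of Theorem~\ref{t:lp} is that the value is attained in the limit without large capacities.

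Selecting an agent from the reports of the others is the principle of impartial selection \citep{afpt,hm}. \citet{np} describe such mechanisms for a single object as independent sets in a graph on the pairs $(i,L_{-i})$, and \citet{agg} use hat-guessing strategies to derandomize auctions. Our rounding step is the hypergraph coloring theorem of \citet{pip} and \citet{kahn}. The coloring behind Theorem~\ref{t:explicit} combines three known devices: the sign of a permutation, the coloring of shift graphs by the leading differing bit \citep{eh}, and the differential checksum of \citet{ncs}, which is a variant of the deletion code of \citet{ten}.

These mechanisms mark the limits of the immunity criterion and are not proposals for practice. They disregard priorities, and we have no useful bound on $n_0$ in Theorem~\ref{t:lp}. We have also not closed the gap of order $\log m$ in Theorem~\ref{t:balanced}(ii).

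\section*{Appendix: Proofs}

\noindent\textit{\underline{Theorem~\ref{t:lp}}: Program~\eqref{e:lp} bounds the number of filled seats, and the bound is attained in the limit.}
\medskip

A \emph{packing} in a hypergraph is a set of pairwise disjoint edges. We use the theorem of \citet{pip} in the form, without a minimum degree condition, given by \citet{kahn}.

\begin{quote}
For every $r$ and $\theta>0$ there is $\eta>0$ such that the following holds for all large $D$. If every edge of a finite hypergraph has $r$ vertices, every vertex lies in at most $D$ edges, and every two distinct vertices lie together in at most $\eta D$ edges, then the edges can be partitioned into at most $(1+\theta)D$ packings.
\end{quote}

When edges carry weights $t(e)\ge0$, the \emph{load} of a vertex, or of a pair of distinct vertices, is the total weight of the edges that contain it. The following consequence is standard.

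\begin{lemma}\label{l:round}
For every $r$ and $\theta\in(0,1)$ there is $\eta>0$ with the following property. Suppose that a finite weighted hypergraph has nonempty edges of size at most $r$, vertex loads at most $1$ and pair loads at most $\eta$. Then some random packing contains each edge $e$ with probability at least $(1-\theta)t(e)$.
\end{lemma}

\begin{proof}
We may assume that some weight is positive. Take $\eta$ from the quoted theorem for $r+1$ and $\theta$. For large $D$, replace each edge $e$ by $\lfloor Dt(e)\rfloor$ copies, and pad each copy to size $r+1$ with new vertices of its own. The quoted theorem applies. Choose one of its packings uniformly. Copies of $e$ intersect, so they lie in different packings. Hence a copy of $e$ is chosen with probability at least $\lfloor Dt(e)\rfloor/((1+\theta)D)$. Since $1/(1+\theta)>1-\theta$, this is at least $(1-\theta)t(e)$ for every $e$ once $D$ is large.
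\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lp}]
\textbf{Part (i).} Let $\varphi$ protect $E$, and let $y_g$ be the expected number of students who face $g$. Then $\sum_gy_g=n$. The rule that $i$ faces is independent of $L_i$. So the expected enrollment at $s$ is $\sum_gy_gd_s(g,\pi)$, and this is at most $q_s$. Thus $y$ is feasible in \eqref{e:lp} with $K=n$, and its value is the expected number of filled seats.

\smallskip
\textbf{Part (ii).} Fix a small $\theta\in(0,1)$.

\emph{Step 1: a continuous solution of the program.} Let $Y(\pi)$ be the feasible set of \eqref{e:lp}. It is nonempty, compact and convex. Since $q_s\ge1$,
\[
y\in Y(\pi)\quad\text{implies}\quad \frac{y}{1+K\|\pi-\pi'\|_1}\in Y(\pi').
\]
So $Y$ is a continuous correspondence. Subtract $\theta\|y\|_2^2/K^2$ from the objective, and let $y(\pi)$ be the unique maximizer. By the maximum theorem, $y(\cdot)$ and $V_E(\cdot,K)$ are continuous. For a profile $L$, put $x_s(L)=\sum_gy_g(\pi_L)d_s(g,\pi_L)$. The subtracted term lies in $[0,\theta]$, so
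\begin{equation}\label{e:x}
x_s(L)\le q_s\qquad\text{and}\qquad\sum_sx_s(L)\ge V_E(\pi_L,K)-\theta.
\end{equation}
Since $\|\pi_{L_{-i}}-\pi_L\|_1\le2/n$, uniform continuity gives
\[
\omega_n:=\max_{L,i}\|y(\pi_{L_{-i}})-y(\pi_L)\|_1\longrightarrow0 .
\]

\emph{Step 2: a hypergraph.} Give school $s$ a set of $\lambda q_s$ labeled seats. There is a \emph{student vertex} for each pair $(i,L_{-i})$, and a \emph{seat vertex} $(L,\sigma)$ for each profile $L$ and seat $\sigma$. For an $E$-safe rule $g$, let $Z_g$ be the set of maps $z$ that assign a seat of school $g(\ell)$ to each list $\ell$ with $g(\ell)\ne\emptyset$. For each $(i,L_{-i})$, each such $g$ and each $z\in Z_g$, form the edge
\[
\{(i,L_{-i})\}\ \cup\ \big\{\big((\ell,L_{-i}),z(\ell)\big):\ \ell\in\LL,\ g(\ell)\ne\emptyset\big\}
\]
and give it weight
\[
\frac{\lambda\,y_g(\pi_{L_{-i}})}{(1+\omega_n)\,n\,|Z_g|}.
\]
The edge reserves the seats that $i$ would take under each of his possible lists. Its size is at most $|\LL|+1$, which does not depend on $n$ or $\lambda$.

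A student vertex has load at most $\lambda K/n\le1$.

Consider a seat vertex $(L,\sigma)$, where $\sigma$ belongs to $s$. An edge contains it exactly when, for some $i$, its student vertex is $(i,L_{-i})$, its rule satisfies $g(L_i)=s$, and $z(L_i)=\sigma$. The last condition holds for a fraction $1/(\lambda q_s)$ of $Z_g$. So the load is
\begin{equation}\label{e:load}
\frac1{(1+\omega_n)q_s}\cdot\frac1n\sum_i\ \sum_{g:\,g(L_i)=s}y_g(\pi_{L_{-i}}).
\end{equation}
The average over $i$ is within $\omega_n$ of $x_s(L)$. By \eqref{e:x}, the load is at most $1$. It is also at least $(x_s(L)-\omega_n)/((1+\omega_n)q_s)$.

Now take two distinct vertices of a common edge. At least one is a seat vertex. If both are, their profiles differ in exactly one coordinate. In either case the pair determines the student vertex of every edge that contains it. Its load is therefore at most the contribution of a single $i$ to \eqref{e:load}, which is at most $K/n$. So Lemma~\ref{l:round} applies for all $n$ above a threshold that does not depend on $\lambda$.

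\emph{Step 3: packings are mechanisms.} Given a packing, let $i$ face at $L_{-i}$ the rule of the edge that covers $(i,L_{-i})$. If there is no such edge, let him face the null rule. At a profile $L$, the edge of each student assigned to $s$ contains exactly one vertex $(L,\sigma)$, and $\sigma$ is a seat of $s$. The edges are disjoint, so capacities are respected. All rules are $E$-safe, so this is a mechanism that protects $E$. The number of seats it fills at $L$ equals the number of covered vertices $(L,\sigma)$.

Under the random packing of Lemma~\ref{l:round}, each vertex is covered with probability at least $1-\theta$ times its load. By \eqref{e:x}, the expected number of seats filled at $L$ is at least
\[
\lambda\,\frac{1-\theta}{1+\omega_n}\,\big(V_E(\pi_L,K)-\theta-m\omega_n\big).
\]
As $V_E\le Q$, taking first $\theta$ small and then $n_0$ large proves (ii).

\smallskip
\textbf{Part (iii).} Choose $K\geq1$ with $V_E(\pi,K)=V_E(\pi)$ and apply (ii) with $\lambda=1$. By continuity and the law of large numbers, $\Ex\,V_E(\pi_L,K)\to V_E(\pi)$. Some mechanism in the support of the lottery does at least as well under $\pi$ as the lottery. Hence $\liminf W_E(\pi,n)\ge V_E(\pi)-\varepsilon$ for every $\varepsilon>0$, and (i) gives the limit. If $V_E(\pi)=Q$, the expected number of empty seats tends to zero, and so does the probability that there is one. If $V_E(\pi)<Q$, then by (i) all seats are filled with probability at most $V_E(\pi)/Q<1$.
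\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:logit}]
The function $T\mapsto\sum_s\max\{0,1-\rho_s/T\}$ is continuous and nondecreasing. It vanishes for small $T$ and tends to $m>k-1$, so $T^*$ exists.

By Lemma~\ref{l:menu}, only the rules $g_C$ with $|C|\le k-1$ contribute to the program. In the logit model, $d_s(g_C,\pi)=w_s/\sum_{t\notin C}w_t$ for $s\notin C$. Given a feasible $y$, put
\[
a_C=\frac{y_{g_C}}{\sum_{t\notin C}w_t},\qquad T=\sum_Ca_C,\qquad u_s=\sum_{C\not\ni s}a_C .
\]
The enrollment at $s$ is $w_su_s$, so $u_s\le\min\{T,\rho_s\}$. Therefore
\[
\sum_s\max\{0,T-\rho_s\}\le\sum_s(T-u_s)=\sum_C|C|\,a_C\le(k-1)T.
\]
Thus $T\le T^*$, and the value of $y$ is at most $\sum_s\min\{q_s,w_sT^*\}$.

Conversely, the vector $(\max\{0,1-\rho_s/T^*\})_{s\in S}$ lies in $[0,1]^S$ and has sum at most $k-1$. The vertices of the polytope of such vectors are the indicators of sets of size at most $k-1$. Write the vector as a convex combination of these indicators, with coefficients $\alpha_C$, and put $a_C=T^*\alpha_C$. Then $u_s=\min\{T^*,\rho_s\}$, so the bound is attained.

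The value is $Q$ exactly when $T^*\ge\max_t\rho_t$, which is the stated condition on $k$. Theorem~\ref{t:lp}(iii) completes the proof.
\end{proof}

\noindent\textit{\underline{Theorem~\ref{t:explicit}}: With one-seat schools and a cap of one, an explicit lottery is optimal within a factor $2b$.}
\medskip

Write the students' names in binary with $b$ bits. For students $u<v$, let $\delta(u,v)\in\{0,\dots,b-1\}$ be the most significant position in which they differ. For $u<v<w$,
\begin{equation}\label{e:delta}
\delta(u,v)\ne\delta(v,w)\qquad\text{and}\qquad\delta(u,w)=\max\{\delta(u,v),\delta(v,w)\}.
\end{equation}
Indeed, $v$ has bit $1$ in position $\delta(u,v)$ and bit $0$ in position $\delta(v,w)$, and the second identity follows.

The \emph{word} of a set of students $X=\{z_0<\dots<z_r\}$ is $(\delta_1,\dots,\delta_r)$, where $\delta_p=\delta(z_{p-1},z_p)$. Put $v_0=0$, and let $v_p$ be the least integer that is at least $v_{p-1}$ and congruent to $\delta_p$ modulo $b$. The \emph{checksum} of $X$ is $h(X)=v_1+\dots+v_r$. Sets with at most one element have checksum $0$.

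\begin{lemma}\label{l:check}
Let $Z=\{z_0<\dots<z_r\}$, and let $i,j\in Z$ be distinct and not consecutive in $Z$. Then
\[
0<|h(Z\setminus\{i\})-h(Z\setminus\{j\})|\le b(r-1).
\]
\end{lemma}

\begin{proof}
By \eqref{e:delta}, removing $z_a$ from $Z$ deletes one letter from its word, in position $a$ or $a+1$. The position is $1$ if $a=0$, and $r$ if $a=r$. Since $i$ and $j$ are not consecutive, their removals delete letters in different positions.

Let $v_1,\dots,v_r$ be the numbers associated with $Z$, and delete the letter in position $p$. The earlier numbers do not change. If $p<r$, then $0\le v_{p+1}-v_{p-1}<2b$. So the number for the next letter becomes $v_{p+1}$ or $v_{p+1}-b$, and all later numbers shift by the same amount. The checksum therefore falls by $v_p$ or by $v_p+b(r-p)$. This is also true for $p=r$, where the two values coincide.

Adjacent letters differ, by \eqref{e:delta}, so $0<v_{p+1}-v_p<b$ for $1\le p<r$. Hence
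\[
v_1<v_2<\dots<v_r<v_{r-1}+b<\dots<v_1+b(r-1).
\]
Deletions in different positions thus lower the checksum by different amounts, and these amounts differ by at most $b(r-1)$.
\end{proof}

Let $k=1$, and fix a linear order on $\LL\cup\{*\}$, where $*$ is a new symbol. Given $(i,L_{-i})$, write the lists in the order of the students, with $*$ in position $i$. Let $\operatorname{inv}(i,L_{-i})$ be the number of pairs of positions whose entries are in strictly decreasing order. Let $X_s$ be the set of students other than $i$ who name $s$. For $\gamma\ge1$, define the \emph{color}
\[
\chi_\gamma(i,L_{-i})=\Big(\operatorname{inv}(i,L_{-i})\bmod2,\ \ \sum_sh(X_s)\bmod\big(b(\gamma-1)+1\big)\Big).
\]
It takes values in a set of size $2+2b(\gamma-1)$.

\begin{lemma}\label{l:color}
Suppose that students $i\ne j$ name the same school $s$ at $L$, and that at most $\gamma+1$ students name $s$. Then $\chi_\gamma(i,L_{-i})\ne\chi_\gamma(j,L_{-j})$.
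\end{lemma}

\begin{proof}
Let $Z$ be the set of students who name $s$.

\textbf{Case 1:} $i$ and $j$ are consecutive in $Z$. The two sequences differ by exchanging $*$ and $s$ in positions $i$ and $j$, and neither symbol occurs between these positions. The exchanged pair changes the number of inversions by $\pm1$. Each entry between them changes it by $0$ or $\pm2$. The other entries contribute no change. So the first coordinates of the colors differ.

\textbf{Case 2:} $i$ and $j$ are not consecutive in $Z$. For $t\ne s$, the set $X_t$ is the same for both students. The set $X_s$ is $Z\setminus\{i\}$ for one and $Z\setminus\{j\}$ for the other. By Lemma~\ref{l:check}, the two sums differ by a nonzero integer of absolute value at most $b(\gamma-1)$. So the second coordinates differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:explicit}]
\textbf{Part (i).} For each $\gamma=1,\dots,n-1$, draw $\kappa_\gamma$ uniformly from the $2+2b(\gamma-1)$ colors. Declare $(i,L_{-i})$ eligible if $\gamma_i=0$ or $\chi_{\gamma_i}(i,L_{-i})=\kappa_{\gamma_i}$. Give each eligible student the school he names, if any, and leave the others unmatched.

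If $i\neq j$ name the same school, then $L_{-i}$ and $L_{-j}$ are equal as multisets. So $\gamma_i=\gamma_j\ge1$, and at most $\gamma_i+1$ students name that school. By Lemma~\ref{l:color}, $i$ and $j$ are not both eligible. The outcome is therefore a matching. Eligibility does not depend on a student's own list, so the mechanism is fully immune. The stated probabilities and the polynomial running time follow from the definition.

\textbf{Part (ii).} Let $s$ be a school named $\gamma$ times in the multiset. Group the pairs $(i,L_{-i})$ with this multiset according to the profile obtained when $i$ names $s$. Each group has exactly $\gamma+1$ members, one for each student who names $s$ in that profile. At most one of them is eligible, because $s$ has one seat.

\textbf{Part (iii).} Under i.i.d.\ lists, all $L_{-i}$ with the same multiset have the same probability. By (ii), the expected number of eligible students under any fully immune mechanism is at most $\sum_i\Ex[1/(\gamma_i+1)]$. Under the lottery, each pair is eligible with probability at least
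\begin{equation}\label{e:elig}
\frac1{2b(\gamma_i+1)}.
\end{equation}
In both cases, the expected number of filled seats is the expected number of eligible students times the probability of a nonempty list.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:any}]
The upper bound is Theorem~\ref{t:lp}(i). For the lower bound, let $y$ solve \eqref{e:lp} with $K=n$. Independently for each student $i$, draw a rule $g_i$, choosing $g$ with probability $y_g/n$ and the null rule with the remaining probability. Also draw for him, independently, one uniform seat at each school. Student $i$ \emph{claims} his seat at $g_i(L_i)$, and claims nothing if $g_i(L_i)=\emptyset$.

Apply the lottery of Theorem~\ref{t:explicit}(i) to the claims, treating seats as one-seat schools. The outcome is a matching. Once all draws are fixed, the eligibility of $i$ depends only on $L_{-i}$. So he faces $g_i$ or the null rule, and the mechanism protects $E$.

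The claims are i.i.d. A seat $\sigma$ of school $s$ is claimed by a given student with probability
\[
p_\sigma=\frac1{nq_s}\sum_gy_gd_s(g,\pi)\le\frac1n,
\]
and $\sum_\sigma np_\sigma=V_E(\pi,n)\le n$. With $\gamma_i$ computed from the claims,
\[
\Pr[\gamma_i\ge c_n]\le\sum_\sigma\frac{(np_\sigma)^{c_n}}{c_n!}\le\frac n{c_n!}\le\frac12 .
\]
By \eqref{e:elig}, student $i$ is eligible with probability at least $1/(4bc_n)$, independently of his own claim. The expected number of filled seats is therefore at least $V_E(\pi,n)/(4bc_n)$. Some realization of the draws does at least as well.
\end{proof}

\noindent\textit{\underline{Theorem~\ref{t:balanced}}: In the balanced uniform market, a fully immune mechanism fills at most $5n/c$ seats in expectation whenever $12kc^{c+1}\le m$.}

\begin{proof}[Proof of Theorem~\ref{t:balanced}]
Fix a fully immune mechanism. Let $M_i$ be the set of schools in the range of the rule that $i$ faces. By Lemma~\ref{l:menu}, $M_i$ is empty or omits at most $k-1$ schools, and $i$ receives his first choice whenever it lies in $M_i$. Let $A_i$ be the set of schools ranked first by at least $c$ of the other $m$ students. Both $M_i$ and $A_i$ depend only on $L_{-i}$. Put $\mu=\Ex|A_i|$.

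\textbf{Fact 1:} $\mu\ge4kc$ and $\Pr[|A_i|<\mu/2]\le1/c$.

For each school $s$,
\[
\Pr[s\in A_i]\ge\binom mc m^{-c}\Big(1-\frac1m\Big)^{m-c}\ge\frac1{3c^c}.
\]
So $\mu\ge m/(3c^c)\ge4kc$. Given that $a$ of the other students rank $s$ first, the number who rank a different school $t$ first is binomial with parameters $m-a$ and $1/(m-1)$. This distribution is stochastically decreasing in $a$. Hence the events $s\in A_i$ and $t\in A_i$ have nonpositive covariance, and the variance of $|A_i|$ is at most $\mu$. Chebyshev's inequality gives $\Pr[|A_i|<\mu/2]\le4/\mu\le1/c$.

\textbf{Fact 2:} $\sum_i\Ex|A_i\cap M_i|\le n\mu/(c+1)$.

Call student $i$ \emph{crowded} if his first choice lies in $A_i$. Equivalently, at least $c+1$ students, including $i$, rank that school first. Each school has one seat, so at every profile at most a fraction $1/(c+1)$ of the crowded students receive their first choice. The first choice of $i$ is uniform and independent of $(A_i,M_i)$. So the expected number of crowded students is $n\mu/m$, and the expected number of them who receive their first choice is $\sum_i\Ex|A_i\cap M_i|/m$. This proves Fact 2.

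If $M_i$ is nonempty and $|A_i|\ge\mu/2$, then $|A_i\cap M_i|\ge\mu/2-k\ge\mu/4$. By Markov's inequality and the two facts,
\[
\sum_i\Pr[M_i\text{ is nonempty}]\le\frac4\mu\cdot\frac{n\mu}{c+1}+\frac nc\le\frac{5n}c .
\]
Only students with nonempty $M_i$ can be matched, which proves the bound.

\textbf{Part (i).} If $k/m\to0$, every fixed $c$ eventually satisfies the hypothesis, so $W_S(\pi,n)/m\to0$. Conversely, let $k$ fixed students choose in turn and leave the others unmatched. This mechanism is fully immune by Lemma~\ref{l:menu}, and it fills $k$ seats. So $W_S(\pi,n)\ge k$.

\textbf{Part (ii).} If $k\le m^{1-\varepsilon}$ and $m$ is large, then $c=\lfloor\varepsilon\ln m/(2\ln\ln m)\rfloor$ satisfies $c^{c+1}\le m^{\varepsilon/2}\ln m$, and hence the hypothesis. This gives the upper bound. The lower bound is Corollary~\ref{c:any} with $V_S(\pi,n)=m$.
\end{proof}

\end{document}
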